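\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}

\title{Computing Free Additive Convolutions of Compactly Supported Measures by a Linear Eigenvalue Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Free additive convolutions are often computed by inverting Stieltjes transforms, whose inverses may be multivalued. For compactly supported measures that are not point masses, we replace the inversion by a linear eigenvalue problem. The density at a point is read off from a Hermitian pencil with at most one pair of non-real eigenvalues. (One point may have to be excluded when convolving two two-point measures.) Finite sections of the pencil converge without smoothness assumptions: we prove that $N$ moments of the inputs determine the Stieltjes transform of the convolution to $O(N^{-1})$ in the chordal metric, uniformly up to the real axis. When this transform is bounded, as it is for atomless inputs, the density is determined uniformly to $O(N^{-1})$ and the distribution function to $O(N^{-2})$. No deterministic method using $N$ linear measurements has better worst-case orders. If in addition the inputs satisfy a lower mass bound, which holds for multi-cut Jacobi measures with exponents at most one, the convergence is uniformly exponential.
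\end{abstract}

\section{Introduction}

For a Borel probability measure $\mu$ on $\R$, the Stieltjes transform and its reciprocal are
\begin{equation*}
G_\mu(z)=\int\frac{\dd\mu(t)}{z-t},\qquad F_\mu(z)=\frac1{G_\mu(z)},\qquad z\in\C\setminus\R.
\end{equation*}
The free additive convolution $\mu_1\boxplus\mu_2$ is the law of a sum of freely independent random variables \cite{V86}. It describes the eigenvalues of a sum of large Hermitian matrices with uniformly random relative orientation. For compactly supported measures it is determined by
\begin{equation}\label{eq:inverse}
G_{\mu_1\boxplus\mu_2}^{-1}(\zeta)=G_{\mu_1}^{-1}(\zeta)+G_{\mu_2}^{-1}(\zeta)-\frac1\zeta
\end{equation}
for small $\zeta$. To recover the density, this identity must be continued to where the inverses may have many branches.

Olver and Nadakuditi \cite{ON} turned \eqref{eq:inverse} into a numerical method for outputs with univalent Stieltjes transform and prescribed edge behaviour. Cortinovis and Ying \cite{CY} gave a contour integral method for univalent inputs supported on one interval. Chen and Olver \cite{CO}, whose paper is our starting point, bounded the number of inverses and showed how to compute all of them for a broad class of measures. Their convolutions still require an output supported on one interval with square-root edges, and they left the multi-cut problem for future work. In that problem the number of intervals in the output is not known in advance, and the density can have cusps \cite{MS,Mo}.

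A second approach solves the subordination equations by fixed-point iteration \cite{BB}. Kargin \cite{K} and Bao, Erd\H{o}s and Schnelli \cite{BES} proved that the resulting density is Lipschitz with respect to the L\'evy distance between the inputs. These estimates hold on compact subsets of the bulk, with constants that depend on the measures and on the subset. We know of no earlier error bound for computing a free convolution that is uniform on the real line and holds for arbitrary compactly supported inputs.

This paper gives a method with such a bound. Let $\mu_1,\mu_2$ be supported in $[-1,1]$, neither a point mass. Let $A_1,A_2$ be their Jacobi matrices and let $P=e_0e_0^\top$. For real $x$, consider the eigenvalue problem
\begin{equation}\label{eq:matrix}
xX-A_1X-XA_2=w\,(PX+XP-X)
\end{equation}
for a number $w$ and a non-zero Hilbert--Schmidt matrix $X$. We prove the following statements. The first three have versions for any finite number of measures.
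\begin{itemize}
\item Problem \eqref{eq:matrix} has at most one conjugate pair of non-real eigenvalues. The density of the absolutely continuous part of $\mu_1\boxplus\mu_2$ at $x$ is $|\im(1/w)|/\pi$ if there is such a pair, and zero otherwise (Theorem~\ref{thm:pencil}). If both measures have two-point support, one value of $x$ may have to be excluded.
\item Truncating to $n\times n$ matrices preserves this structure. It changes the Stieltjes transform by at most $C/(nV)$ in the chordal metric, uniformly on the closed upper half-plane. Here $C$ is an absolute constant and $V$ is the smaller variance. If the transform is bounded, the uniform errors in the density and the distribution function are $O(n^{-1})$ and $O(n^{-2})$ (Theorems~\ref{thm:moments}, \ref{thm:density} and~\ref{thm:sections}).
\item Suppose that the largest atoms of the two measures have total mass less than one, and that $\int(x-t)^{-2}\dd\mu_j(t)=\infty$ on each support. Then the density converges exponentially and uniformly on $\R$ (Theorem~\ref{thm:exp}). This covers multi-cut Jacobi measures with exponents at most one, with no assumption on the output.
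\item The orders $n^{-1}$ and $n^{-2}$ are the best possible in the worst case among deterministic methods that use $O(n)$ linear measurements, even adaptively (Theorem~\ref{thm:lower}).
\end{itemize}
The method needs no choice of branch and no knowledge of the support of the output. The error bounds come from a gluing argument, which derives stability of the subordination equations from uniqueness of their solution. It never uses their Jacobian, so edges and cusps need no separate treatment.

Section~\ref{sec:prelim} collects background. Section~\ref{sec:pencil} derives the eigenvalue problem, and Section~\ref{sec:moments} compares convolutions of measures with common moments. Section~\ref{sec:computing} treats finite sections, exponential convergence and lower bounds. Section~\ref{sec:examples} contains examples.

\begin{remark}
All results concern exact arithmetic, and we report no floating-point experiments. The explicit constants have not been optimised. For $k$ measures the truncated problem has dimension up to $n^k$, so as an algorithm it is intended for small $k$.
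\end{remark}

\section{Preliminaries}\label{sec:prelim}

Throughout, $k\ge2$ and $\mu_1,\dots,\mu_k$ are probability measures on $[-1,1]$, none a point mass. Other compact supports reduce to this case by a common dilation. With $\sigma_j^2$ the variance of $\mu_j$, we write
\begin{equation*}
\lambda=\mu_1\boxplus\cdots\boxplus\mu_k,\qquad V=\sum_j\sigma_j^2-\max_j\sigma_j^2>0.
\end{equation*}
The open upper half-plane is $\C^+$. The following definition is the multivalued form of \eqref{eq:inverse}, with $w=1/\zeta$.

\begin{definition}[Solution]
A \emph{solution at} $z\in\C^+\cup\R$ is a point $(w,\omega_1,\dots,\omega_k)\in(\C^+)^{k+1}$ such that
\begin{equation}\label{eq:solution}
F_{\mu_j}(\omega_j)=w\quad(1\le j\le k),\qquad \omega_1+\dots+\omega_k=z+(k-1)w.
\end{equation}
\end{definition}

\begin{theorem}[Subordination \cite{V93,Bi98,BB,CG} and boundary values \cite{Be06,Be08}]\label{thm:sub}
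At every $z\in\C^+$ there is a solution with $w=F_\lambda(z)$. The function $G_\lambda$ extends to a continuous map from $\C^+\cup\R$ to the Riemann sphere.
\end{theorem}

The case $k=2$ is summarised in \cite[Section 4]{BBH}, and the general case follows by induction. We use the same symbols for the boundary values. The absolutely continuous part of $\lambda$ has density $\rho(x)=|\im G_\lambda(x)|/\pi$, where we put $\rho(x)=0$ if $G_\lambda(x)=\infty$.

Since $\lambda$ may have atoms, we measure errors on the sphere. Put
\begin{equation*}
\chi(a,b)=\frac{|a-b|}{\sqrt{1+|a|^2}\sqrt{1+|b|^2}},\qquad \kappa(a)=\frac{|\im a|}{1+|a|^2}.
\end{equation*}
Both functions extend continuously to the sphere and are unchanged by taking reciprocals. The inequality $\sqrt{1+|b|^2}\le\sqrt{1+|a|^2}+|a-b|$ shows that
\begin{equation}\label{eq:chord}
|a|\le M,\quad \chi(a,b)\le\varepsilon\le\frac1{2\sqrt{1+M^2}}\quad\Longrightarrow\quad |a-b|\le2(1+M^2)\varepsilon.
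\end{equation}
We also use the hyperbolic distance $d_H$ on $\C^+$, which satisfies
\begin{equation}\label{eq:hyp}
\sinh\frac{d_H(a,b)}2=\frac{|a-b|}{2\sqrt{\im a\im b}},\qquad \cosh\frac{d_H(a,b)}2=\frac{|a-\bar b|}{2\sqrt{\im a\im b}}.
\end{equation}
By the Schwarz--Pick lemma, no $F_\mu$ increases $d_H$.

\begin{lemma}\label{lem:one}
Let $\mu$ be a probability measure on $[-1,1]$ with variance $\sigma^2$. Let $\omega\in\C^+$, $w=F_\mu(\omega)$ and $f(t)=w/(\omega-t)$. Then, with the norm of $L^2(\mu)$,
\begin{equation*}
\int f\dd\mu=1,\qquad \|f\|^2=\frac{\im w}{\im\omega},\qquad \im w-\im\omega\ge\frac{\sigma^2}6\kappa(w).
\end{equation*}
\end{lemma}
\begin{proof}
The two identities follow from $G_\mu(\omega)=1/w$ and its imaginary part. Put $u=f-1$ and $\theta=\|u\|/\|f\|$, so that $\theta^2=1-\|f\|^{-2}=1-\im\omega/\im w$. From $(\omega-t)f=w$ we obtain $|\omega|\le1+|w|/\|f\|$ and $t-(\omega-w)=(\omega-t)u$. Hence
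\begin{equation*}
\sigma\le\|(\omega-t)u\|\le(|\omega|+1)\|u\|\le(2\|f\|+|w|)\theta.
\end{equation*}
If $\theta^2\le1/5$ then $\|f\|^2\le5/4$, and Cauchy--Schwarz gives $\sigma^2\le6(1+|w|^2)\theta^2$. If $\theta^2>1/5$ the same inequality holds because $\sigma\le1$. Multiplying it by $\kappa(w)/6$ completes the proof.
\end{proof}

In particular, every solution at $z$ satisfies
\begin{equation}\label{eq:height}
\im\omega_j=\im z+\sum_{i\ne j}(\im w-\im\omega_i)\ge\im z+\frac V6\kappa(w).
\end{equation}

\section{Free convolution as a linear eigenvalue problem}\label{sec:pencil}

On $\mathcal H=L^2(\mu_1\otimes\dots\otimes\mu_k)$, let $A_j$ be multiplication by $t_j$, and let $P_j$ be the orthogonal projection that integrates out $t_j$.

\begin{definition}[The pencil]
We set
\begin{equation*}
S=\sum_jA_j,\qquad J=\sum_jP_j-(k-1)I,\qquad L(z,w)=z-S-wJ.
\end{equation*}
The \emph{spectrum} of the pencil $L(z,\cdot)$ is the set of $w$ for which $L(z,w)$ is not invertible. We call $w$ an \emph{eigenvalue} if $L(z,w)$ has a non-trivial kernel.
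\end{definition}

For $k=2$, expanding in products of orthonormal polynomials turns $L(x,w)f=0$ into \eqref{eq:matrix}.

The projections $P_j$ commute, so $\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_k$, where $\sum_j(I-P_j)$ acts on $\mathcal H_l$ as multiplication by $l$. The space $\mathcal H_0$ consists of the constants, and $J$ acts on $\mathcal H_l$ as $1-l$. Write $[f,g]=\langle Jf,g\rangle$, which we take to be linear in $f$. If $g$ has mean zero and components $g^{(l)}\in\mathcal H_l$, then
\begin{equation}\label{eq:negative}
[g,g]=-\sum_{l\ge2}(l-1)\|g^{(l)}\|^2\le0.
\end{equation}
Thus the form has just one positive direction.

We first show that the pencil accounts for all choices of inverses in \eqref{eq:solution} at once.

\begin{lemma}\label{lem:spectrum}
Let $z\in\C^+\cup\R$ and $w\in\C^+$. Then $L(z,w)$ fails to be invertible if and only if there is a solution $(w,\omega_1,\dots,\omega_k)$ at $z$. In that case $L(z,w)f=0$ for
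\begin{equation}\label{eq:vector}
f=f_1\otimes\dots\otimes f_k,\qquad f_j(t)=\frac w{\omega_j-t}.
\end{equation}
\end{lemma}
\begin{proof}
The operators $T_j=A_j+wP_j$ commute, and
\begin{equation}\label{eq:kron}
L(z,w)=z+(k-1)w-\sum_jT_j.
\end{equation}
Given a solution, $f_j$ has mean one, so $T_jf_j=tf_j+w=\omega_jf_j$. Hence $L(z,w)f=0$.

Conversely, suppose that $L(z,w)$ is not invertible. The spectrum of a sum of commuting bounded operators lies in the sum of their spectra. Therefore $z+(k-1)w=\sum_j\omega_j$, with $\omega_j$ in the spectrum of $T_j$ acting on $L^2(\mu_j)$. For non-real $\omega$,
\begin{equation*}
\omega-T_j=(\omega-A_j)\bigl(I-w(\omega-A_j)^{-1}P_j\bigr).
\end{equation*}
On $L^2(\mu_j)$ the last factor is a rank-one perturbation of the identity, and it is invertible unless $wG_{\mu_j}(\omega)=1$. So each $\omega_j$ is either real, or lies in $\C^+$ and satisfies $F_{\mu_j}(\omega_j)=w$. In both cases $\im\omega_j<\im w$, using Lemma~\ref{lem:one} in the second. The equality in \eqref{eq:height} now shows that no $\omega_j$ is real.
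\end{proof}

Uniqueness of solutions is known in $\C^+$ \cite{BB,CG}, and for $k=2$ it is also known on the real line \cite[Theorem 4.1]{BBH}. We give a proof for all $k$ based on \eqref{eq:negative}. It follows Pontryagin's idea \cite{P} that the number of positive directions of a form limits the number of non-real eigenvalues.

\begin{proposition}\label{prop:unique}
There is at most one solution at each $z\in\C^+\cup\R$. The only possible exception is a single real point, in the case where $k=2$ and both measures have two-point support.
\end{proposition}
\begin{proof}
Let $(w,\omega_1,\dots,\omega_k)$ and $(v,\psi_1,\dots,\psi_k)$ be solutions at $z$, with vectors $f$ and $g$ as in \eqref{eq:vector}. Since $S$ and $J$ are self-adjoint, $(w-\bar v)[f,g]=(z-\bar z)\langle f,g\rangle$. Equivalently,
\begin{equation*}
[f,g]=2\im z\int_0^\infty\langle e^{\I w\tau}f,e^{\I v\tau}g\rangle\dd\tau.
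\end{equation*}
The corresponding formulas hold for $[f,f]$ and $[g,g]$, so
\begin{equation}\label{eq:energy}
[f-g,f-g]=2\im z\int_0^\infty\|e^{\I w\tau}f-e^{\I v\tau}g\|^2\dd\tau.
\end{equation}
Both $f$ and $g$ have mean one. By \eqref{eq:negative}, both sides of \eqref{eq:energy} vanish.

It suffices to show that $f_j=g_j$ for every $j$. Indeed, the affine functions $(\omega_j-t)/w$ and $(\psi_j-t)/v$ then agree at two points, so $w=v$ and $\omega_j=\psi_j$. If $\im z>0$, then \eqref{eq:energy} gives $f=g$, and integrating out the other variables gives $f_j=g_j$.

Now let $z$ be real. By \eqref{eq:negative}, $f$ and $g$ have the same components in $\mathcal H_l$ for $l\ge2$. The non-zero vectors $u_j=f_j-1$ and $u_j'=g_j-1$ therefore satisfy $u_1\otimes u_2=u_1'\otimes u_2'$.
\begin{itemize}
\item If $k\ge3$, then also $u_1\otimes u_2\otimes u_3=u_1'\otimes u_2'\otimes u_3'$. Hence $u_3=u_3'$, and the same holds for every index by symmetry.
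\item Let $k=2$, and suppose that one support, say that of $\mu_1$, has at least three points. We have $u_1'=cu_1$ and $u_2'=u_2/c$ for some $c\ne0$. After clearing denominators, $g_1-1=c(f_1-1)$ is a polynomial equation of degree at most two with three roots. It therefore holds identically, and letting $t\to\infty$ gives $c=1$.
\end{itemize}
The remaining case is treated in Appendix~\ref{app:two}.
\end{proof}

We call a real point \emph{exceptional} if there is more than one solution at it.

\begin{theorem}[Linearisation of free convolution]\label{thm:pencil}
Let $z\in\C^+\cup\R$ be non-exceptional. If $F_\lambda(z)\in\C^+$, then it is an eigenvalue of $L(z,\cdot)$ and is the only point of the spectrum in $\C^+$. Otherwise there is no spectrum in $\C^+$.

In particular, at a non-exceptional real point $x$, either the spectrum is real and $\rho(x)=0$, or the non-real spectrum is one pair of eigenvalues $w,\bar w$ and
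\begin{equation*}
\rho(x)=\frac{|\im w|}{\pi|w|^2}.
\end{equation*}
\end{theorem}
\begin{proof}
For $z\in\C^+$, combine Theorem~\ref{thm:sub}, Lemma~\ref{lem:spectrum} and Proposition~\ref{prop:unique}.

Let $x$ be real. If $F_\lambda(x)\in\C^+$, then $L(x,F_\lambda(x))$ is a norm limit of the non-invertible operators $L(z,F_\lambda(z))$. So it is not invertible, and Lemma~\ref{lem:spectrum} provides an eigenvector.

Conversely, let $w\in\C^+$ be in the spectrum, and take the corresponding solution at $x$. It is the only preimage of $(0,\dots,0,x)$ under the holomorphic map
\begin{equation*}
(w,\omega_1,\dots,\omega_k)\longmapsto\Bigl(F_{\mu_1}(\omega_1)-w,\ \dots,\ F_{\mu_k}(\omega_k)-w,\ \sum_j\omega_j-(k-1)w\Bigr)
\end{equation*}
from $(\C^+)^{k+1}$ to $\C^{k+1}$. A holomorphic map between spaces of equal dimension has positive local degree at an isolated point of a fibre, and so is open there \cite[Section 5.2]{GH}. Thus every neighbourhood of our solution contains a solution at $z$, for all $z\in\C^+$ close enough to $x$. By uniqueness, the first entry of that solution is $F_\lambda(z)$. Letting $z\to x$ gives $F_\lambda(x)=w$.

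The last statement follows because $S$ and $J$ commute with complex conjugation.
\end{proof}

\begin{remark}
Rao and Edelman \cite{RE} use Kronecker sums of companion matrices to find a polynomial equation for the free convolution of algebraic measures, after which the correct root must be identified. The algebraic curve for finitely supported measures is studied in \cite[Section 10.2]{W}. The Kronecker sum \eqref{eq:kron} is linear in $w$, exists for all compactly supported measures, and selects the correct root through \eqref{eq:negative}.
\end{remark}

\section{Bounds for measures with common moments}\label{sec:moments}

Two measures \emph{share $N$ moments} if they give the same integral to every polynomial of degree at most $N$. Such measures on $[-1,1]$ are within $O(1/N)$ in Wasserstein distance \cite{KV}, but they may be mutually singular. We show that their free convolutions are nevertheless close pointwise. The idea is that two distant solutions could be glued into two solutions of a single problem, contradicting Proposition~\ref{prop:unique}.

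\begin{definition}[Gluing]
Let $\mu,\tilde\mu$ be probability measures on $[-1,1]$ and let $\omega,\psi\in\C^+$. We say that $(\mu,\omega)$ \emph{can be glued to} $(\tilde\mu,\psi)$ if there is a probability measure $\hat\mu$ on $[-1,1]$ with
\begin{equation*}
G_{\hat\mu}(\omega)=G_\mu(\omega),\qquad G_{\hat\mu}(\psi)=G_{\tilde\mu}(\psi).
\end{equation*}
\end{definition}

For distinct $\omega,\psi\in\C^+$, put $d=|\omega-\psi|$, and define $\xi\in\C^+$ and $s=\im\xi$ by
\begin{equation}\label{eq:xi}
|t-\omega|^2+|t-\psi|^2=2|t-\xi|^2\qquad(t\in\R).
\end{equation}
Explicitly, $\re\xi=\frac12\re(\omega+\psi)$ and $s^2=\frac14(\re\omega-\re\psi)^2+\frac12(\im\omega)^2+\frac12(\im\psi)^2$. It follows that
\begin{equation}\label{eq:s}
d\le2s,\qquad \im\omega\le\sqrt2\,s,\qquad \sqrt2\,s\le|\omega-\bar\psi|.
\end{equation}

\begin{lemma}\label{lem:glue}
Let $\mu,\tilde\mu$ be probability measures on $[-1,1]$ that share $N$ moments, and let $E$ be the union of their supports. Suppose that a complex polynomial $K$ of degree at most $N-3$ satisfies $K(\xi)\ne0$ and
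\begin{equation}\label{eq:K}
3\max_{t\in E}|t-\xi|^3|K(t)|\le d\,s^2|K(\xi)|.
\end{equation}
Then $(\mu,\omega)$ can be glued to $(\tilde\mu,\psi)$.
\end{lemma}
\begin{proof}
Let $p(t)=(t-\omega)(t-\bar\omega)$ and $\tilde p(t)=(t-\psi)(t-\bar\psi)$, so that $p+\tilde p=2(t-\xi)(t-\bar\xi)$. By \eqref{eq:s},
\begin{equation*}
|p(\xi)|=|\omega-\xi||\omega-\bar\xi|=\tfrac12|\tilde p(\omega)|\ge\frac{ds}{\sqrt2}.
\end{equation*}
Define
\begin{equation*}
q(t)=-\frac{(t-\bar\xi)K(t)}{(\xi-\bar\xi)K(\xi)p(\xi)},\qquad Q(t)=q(t)+\overline{q(\bar t)}.
\end{equation*}
Then $Q$ is a real polynomial of degree at most $N-2$ with $Q(\xi)p(\xi)=-1$. On $E$, assumption \eqref{eq:K} gives
\begin{equation}\label{eq:Q}
|Q|(p+\tilde p)\le\frac{2\sqrt2\,|t-\xi|^3|K(t)|}{d\,s^2|K(\xi)|}\le1.
\end{equation}
The real polynomial $1+Qp$ vanishes at $\xi$, so it is divisible by $p+\tilde p$. Hence
\begin{equation*}
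\Pi=\frac{\tilde p\,(1+Qp)}{p+\tilde p}\qquad\text{and}\qquad 1-\Pi=\frac{p\,(1-Q\tilde p)}{p+\tilde p}
\end{equation*}
are real polynomials of degree at most $N$. By \eqref{eq:Q} both are non-negative on $E$. Since $p+\tilde p$ does not vanish at $\omega$ or $\psi$, we have $\Pi(\omega)=1$ and $\Pi(\psi)=0$.

Set $\hat\mu=\Pi\mu+(1-\Pi)\tilde\mu$. This is a positive measure of mass $1+\int\Pi\dd(\mu-\tilde\mu)=1$. Moreover,
\begin{equation*}
G_\mu(\omega)-G_{\hat\mu}(\omega)=\int\frac{1-\Pi(t)}{\omega-t}\dd(\mu-\tilde\mu)(t),\qquad
G_{\hat\mu}(\psi)-G_{\tilde\mu}(\psi)=\int\frac{\Pi(t)}{\psi-t}\dd(\mu-\tilde\mu)(t).
\end{equation*}
Both integrands are polynomials of degree less than $N$, so both integrals vanish.
\end{proof}

To construct $K$, write $\xi=\cos(\varphi+\I g)$ with $\varphi$ real and $g>0$. Since $s\le\sinh g$ and $|\re\xi|\le\cosh g$,
\begin{equation}\label{eq:g}
e^g\ge\max(1+s,|\re\xi|).
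\end{equation}

\begin{lemma}\label{lem:cheb}
Let $m\ge6$ be an integer with $mg\ge2$. There is a polynomial $K$ of degree $4m-3$ with $K(\xi)\ne0$ and
\begin{equation*}
\max_{t\in[-1,1]}|t-\xi|^3|K(t)|\le5m^{-3}e^{-mg/2}|K(\xi)|.
\end{equation*}
\end{lemma}
\begin{proof}
With $T_m$ the Chebyshev polynomial of the first kind, take
\begin{equation*}
K(t)=T_m(t)\Bigl(\frac{T_m(t)-T_m(\xi)}{t-\xi}\Bigr)^3.
\end{equation*}
We have $\sinh mg\le|T_m(\xi)|\le\cosh mg$ and $|T_m'(\xi)|\ge me^{-g}\sinh mg$. So the maximum, divided by $|K(\xi)|$, is at most
\begin{equation*}
\frac{e^{3g}(1+\cosh mg)^3}{m^3\sinh^4mg}=\frac{e^{3g}\coth^3(mg/2)}{m^3\sinh mg}.
\end{equation*}
Now use $\coth^3(1)<2.3$, $\sinh mg\ge0.49e^{mg}$ and $3g\le mg/2$.
\end{proof}

\begin{proposition}\label{prop:glue}
Let $\mu,\tilde\mu$ be probability measures on $[-1,1]$ that share $N\ge24$ moments, and put $m=\lfloor N/4\rfloor$. Then $(\mu,\omega)$ can be glued to $(\tilde\mu,\psi)$ whenever $\omega,\psi\in\C^+$ satisfy
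\begin{equation*}
|\omega-\psi|\ge\frac{21}m\Bigl(1+\frac{\im\omega}2\Bigr)^{-m/2}.
\end{equation*}
\end{proposition}
\begin{proof}
We first check that $s\ge3/m$. If $\im\omega\ge5/m$, this follows from \eqref{eq:s}. Otherwise $d\ge21e^{-5/4}/m\ge6/m$, and it follows from $s\ge d/2$.

By \eqref{eq:g}, $mg\ge m\log(1+3/m)\ge6\log(3/2)>2$. The polynomial of Lemma~\ref{lem:cheb} has degree at most $N-3$. It satisfies \eqref{eq:K} because
\begin{equation*}
\frac{15e^{-mg/2}}{m^3s^2}\le\frac{15}{9m}(1+s)^{-m/2}\le\frac{21}m\Bigl(1+\frac{\im\omega}2\Bigr)^{-m/2}\le d.\qedhere
\end{equation*}
\end{proof}

The next proposition turns gluing into stability.

\begin{proposition}\label{prop:stable}
Let $\tilde\mu_j$ be a probability measure on $[-1,1]$ with the same variance as $\mu_j$, for $1\le j\le k$. Let $(w,\omega_1,\dots,\omega_k)$ and $(\tilde w,\tilde\omega_1,\dots,\tilde\omega_k)$ be the solutions at $z\in\C^+$ for the two families. Let $\delta>0$, and suppose that $(\mu_j,\omega_j)$ can be glued to $(\tilde\mu_j,\psi)$ for every $j$ and every $\psi\in\C^+$ with $|\psi-\omega_j|\ge\delta$. Then
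\begin{equation*}
\chi(w,\tilde w)\le\frac{18\delta}V.
\end{equation*}
\end{proposition}
\begin{proof}
Suppose that $|\omega_j-\tilde\omega_j|\ge\delta$ for all $j$. Gluing gives measures $\hat\mu_j$ with $F_{\hat\mu_j}(\omega_j)=w$ and $F_{\hat\mu_j}(\tilde\omega_j)=\tilde w$. None is a point mass, since $\im w>\im\omega_j$. The family $\hat\mu_1,\dots,\hat\mu_k$ then has two distinct solutions at $z$, contrary to Proposition~\ref{prop:unique}.

Hence $|\omega_j-\tilde\omega_j|<\delta$ for some $j$. We fix this index and drop it from the notation. Put $\psi=\omega+\I\delta$, and glue $(\mu,\omega)$ to $(\tilde\mu,\psi)$. Applying the Schwarz--Pick lemma to the glued measure and to $\tilde\mu$ gives
\begin{equation*}
d_H(w,\tilde w)\le d_H\bigl(w,F_{\tilde\mu}(\psi)\bigr)+d_H\bigl(F_{\tilde\mu}(\psi),\tilde w\bigr)\le d_H(\omega,\psi)+d_H(\psi,\tilde\omega).
\end{equation*}
We have $|\omega-\psi|=\delta$ and $|\tilde\omega-\psi|\le2\delta$. Both $|\omega-\bar\psi|$ and $|\tilde\omega-\bar\psi|$ are at most $2\im\psi$. By \eqref{eq:hyp} and the addition formula for $\sinh$,
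\begin{equation*}
\frac{|w-\tilde w|}{\sqrt{\im w\im\tilde w}}\le\frac{|\omega-\psi||\tilde\omega-\bar\psi|+|\omega-\bar\psi||\tilde\omega-\psi|}{2\im\psi\,\sqrt{\im\omega\im\tilde\omega}}\le\frac{3\delta}{\sqrt{\im\omega\im\tilde\omega}}.
\end{equation*}
Multiply by $\sqrt{\kappa(w)\kappa(\tilde w)}$. The left side becomes $\chi(w,\tilde w)$. The right side becomes at most $18\delta/V$, by \eqref{eq:height} for both families.
\end{proof}

\begin{theorem}[Uniform bound from moments]\label{thm:moments}
For $1\le j\le k$, let $\mu_j$ and $\tilde\mu_j$ be probability measures on $[-1,1]$, not point masses, that share $N\ge24$ moments. Let $\tilde\lambda=\tilde\mu_1\boxplus\dots\boxplus\tilde\mu_k$. Then for every $z\in\C^+\cup\R$,
\begin{equation*}
\chi\bigl(G_\lambda(z),G_{\tilde\lambda}(z)\bigr)\le\frac{2000}{NV}\Bigl(1+\frac{\im z}2+\frac{V\kappa(G_\lambda(z))}{12}\Bigr)^{-N/10}\le\frac{2000}{NV}.
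\end{equation*}
\end{theorem}
\begin{proof}
Let $z\in\C^+$, $m=\lfloor N/4\rfloor$ and $\eta=\im z+V\kappa(G_\lambda(z))/6$. By \eqref{eq:height}, $\im\omega_j\ge\eta$ for every $j$. Proposition~\ref{prop:glue} therefore allows us to take $\delta=21m^{-1}(1+\eta/2)^{-m/2}$ in Proposition~\ref{prop:stable}. The bound follows since $m\ge N/5$, and it extends to real $z$ by continuity.
\end{proof}

To pass to densities we need $G_\lambda$ to be bounded. Let $a_j=\max_x\mu_j(\{x\})$, and consider the condition
\begin{equation}\label{eq:atoms}
\sum_{j=1}^k(1-a_j)>1.
\end{equation}
It holds whenever one of the measures has no atoms, and for $k=2$ it says that $a_1+a_2<1$. The next lemma is essentially due to Belinschi \cite{Be14}. We include a short proof.

\begin{lemma}\label{lem:bounded}
If \eqref{eq:atoms} holds, then $G_\lambda$ is bounded on $\C^+$.
\end{lemma}
\begin{proof}
For the solution at $z\in\C^+$, put $G=G_\lambda(z)$ and $I_j=\int|\omega_j-t|^{-2}\dd\mu_j(t)$. By Lemma~\ref{lem:one}, $h_j:=|G|^2/I_j=\im\omega_j/\im w\le1$. By \eqref{eq:solution}, $\sum_j(1-h_j)<1$.

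Let $a_j(r)=\sup_x\mu_j([x-r,x+r])$, which decreases to $a_j$ as $r\downarrow0$. Split the integral $G=G_{\mu_j}(\omega_j)$ at $|t-\re\omega_j|=r$. Cauchy--Schwarz gives $|G|\le\sqrt{a_j(r)I_j}+1/r$, and hence
\begin{equation*}
\sqrt{h_j}\le\sqrt{a_j(r)}+\frac1{r|G|}.
\end{equation*}
If $G$ were unbounded, we would obtain $\sum_j(1-a_j(r))\le1$ for every $r>0$. This contradicts \eqref{eq:atoms}.
\end{proof}

\begin{theorem}[Densities and distribution functions]\label{thm:density}
In the setting of Theorem~\ref{thm:moments}, suppose that $|G_\lambda|\le M$ on $\C^+$ and that $NV\ge4000\sqrt{1+M^2}$. Then $\lambda$ and $\tilde\lambda$ have continuous densities $\rho$ and $\tilde\rho$. For an absolute constant $C$,
\begin{equation*}
\sup_{x\in\R}|\rho(x)-\tilde\rho(x)|\le\frac{C(1+M^2)}{NV},\qquad
\sup_{x\in\R}\bigl|(\lambda-\tilde\lambda)((-\infty,x])\bigr|\le\frac{C(1+M^2)}{N^2V}.
\end{equation*}
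\end{theorem}
\begin{proof}
Theorem~\ref{thm:moments} and \eqref{eq:chord} give, for $y\ge0$,
\begin{equation}\label{eq:vertical}
|G_\lambda(x+\I y)-G_{\tilde\lambda}(x+\I y)|\le\frac{4000(1+M^2)}{NV}\Bigl(1+\frac y2\Bigr)^{-N/10}.
\end{equation}
Both transforms are thus bounded and continuous up to the real axis. Stieltjes inversion gives the statements about densities.

The function $y\mapsto\int\arg(x+\I y-t)\dd\lambda(t)$ has derivative $\re G_\lambda(x+\I y)$. It tends to $\pi\lambda((x,\infty))$ as $y\downarrow0$ and to $\pi/2$ as $y\to\infty$. The same holds for $\tilde\lambda$. Hence
\begin{equation*}
\bigl|(\lambda-\tilde\lambda)((x,\infty))\bigr|\le\frac1\pi\int_0^\infty|G_\lambda(x+\I y)-G_{\tilde\lambda}(x+\I y)|\dd y.
\end{equation*}
Now use \eqref{eq:vertical} and $\int_0^\infty(1+y/2)^{-N/10}\dd y=20/(N-10)\le35/N$.
\end{proof}

\section{Computing free convolutions and convergence}\label{sec:computing}

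\subsection{Finite sections}

In the orthonormal polynomial basis of $L^2(\mu_j)$, multiplication by $t$ is the Jacobi matrix of $\mu_j$, and $P_j=e_0e_0^\top$. Let $L_n(z,w)$ be the pencil obtained by keeping the leading $n\times n$ block of each of these matrices. If $\mu_j$ has at most $n$ points of support, we keep the whole matrix.

The spectral measure of the truncated Jacobi matrix at $e_0$ is the Gauss rule $\mu_{j,n}$ \cite{GW}. It is supported in $[-1,1]$ and shares $2n-1$ moments with $\mu_j$. So $L_n$ is exactly the pencil of
\begin{equation*}
\lambda_n=\mu_{1,n}\boxplus\dots\boxplus\mu_{k,n}.
\end{equation*}
The method is as follows. Given $x\in\R$, compute the eigenvalues of the real symmetric pencil $L_n(x,\cdot)$. If one of them, $w$, is non-real, return $\rho_n(x)=|\im w|/(\pi|w|^2)$. Otherwise return $\rho_n(x)=0$.

\begin{theorem}[Convergence of finite sections]\label{thm:sections}
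Let $n\ge13$ and $N=2n-1$. At each non-exceptional $x\in\R$, the pencil $L_n(x,\cdot)$ has at most one pair of non-real eigenvalues. The function $\rho_n$ is the density of the absolutely continuous part of $\lambda_n$, and
\begin{equation*}
\sup_{z\in\C^+\cup\R}\chi\bigl(G_\lambda(z),G_{\lambda_n}(z)\bigr)\le\frac{2000}{NV}.
\end{equation*}
If $x$ is non-exceptional, $|G_\lambda(x)|\le M$ and $NV\ge4000\sqrt{1+M^2}$, then
\begin{equation*}
|\rho_n(x)-\rho(x)|\le\frac{1300(1+M^2)}{NV}\Bigl(1+\frac{V\rho(x)}{4(1+M^2)}\Bigr)^{-N/10}.
\end{equation*}
\end{theorem}
\begin{proof}
For $n\ge3$, the measure $\mu_{j,n}$ has two-point support only if it equals $\mu_j$. So truncation creates no new exceptional point. Apply Theorem~\ref{thm:pencil} to the Gauss rules, and Theorem~\ref{thm:moments} with $\tilde\mu_j=\mu_{j,n}$. For the last bound use \eqref{eq:chord} and $\kappa(G_\lambda(x))\ge\pi\rho(x)/(1+M^2)$.
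\end{proof}

In particular, the convergence is exponential at every non-exceptional point where $\rho$ is positive, however irregular the inputs are.

\begin{remark}
It is not necessary to find all the eigenvalues. Choose $w_0\in\C^+$ that is not an eigenvalue. At a non-exceptional $x$, the matrix $L_n(x,w_0)^{-1}L_n(x,\bar w_0)$ has at most one distinct eigenvalue outside the closed unit disc, namely $(w-\bar w_0)/(w-w_0)$ with $w=F_{\lambda_n}(x)$. So the required eigenvalue, if present, is dominant. For $k=2$, applying this matrix amounts to solving one Sylvester equation of size $n\times n$.
\end{remark}

\subsection{Uniform exponential convergence}

The rate improves on the whole real line if the inputs are not too thin on their supports. Consider the condition
\begin{equation}\label{eq:thick}
\int\frac{\dd\mu_j(t)}{(x-t)^2}=\infty\qquad\text{for every }x\in\supp\mu_j\text{ and every }j,
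\end{equation}
where the integrand is $\infty$ at $t=x$. The integral diverges at $x$ whenever $\mu_j([x-r,x+r])\ge cr^2$ for some $c>0$ and all small $r$. This covers finitely supported measures and the Cantor measure. It also covers measures on finitely many intervals $[a,b]$ with density at least $c(t-a)(b-t)$ on each, together with finitely many atoms.

The proof begins by separating the points $\omega_j$ from the supports. Such a separation is also used for Jacobi-type measures in \cite{MS}.

\begin{theorem}[Exponential convergence]\label{thm:exp}
Suppose that \eqref{eq:atoms} and \eqref{eq:thick} hold. There are $C,c>0$, depending on the measures, such that for all sufficiently large $n$,
\begin{equation*}
\sup_{z\in\C^+\cup\R}|G_\lambda(z)-G_{\lambda_n}(z)|\le Ce^{-cn},\qquad \sup_{x\in\R}|\rho(x)-\rho_n(x)|\le Ce^{-cn}.
\end{equation*}
\end{theorem}
\begin{proof}
Condition \eqref{eq:atoms} rules out a pair of two-point measures, so there is no exceptional point. By Lemma~\ref{lem:bounded}, $|G_\lambda|\le M$ for some $M$. By \eqref{eq:height}, the solution at any $z\in\C^+$ satisfies
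\begin{equation*}
\int\frac{\dd\mu_j(t)}{|\omega_j-t|^2}=\frac{|\im G_\lambda(z)|}{\im\omega_j}\le\frac{6(1+M^2)}V.
\end{equation*}
By Fatou's lemma, the points of $\C$ at which the integral obeys this bound form a closed set. By \eqref{eq:thick}, that set is disjoint from $\supp\mu_j$. So there is $r\in(0,1]$ such that $\operatorname{dist}(\omega_j,\supp\mu_j)\ge3r$ for all $z$ and $j$.

Fix $z$ and $j$, and put $\omega=\omega_j$. Let $\psi\in\C^+\setminus\{\omega\}$, and let $d,\xi,s,g$ be as in Section~\ref{sec:moments}. We apply Lemma~\ref{lem:glue} to $\mu_j$ and $\mu_{j,n}$, with $N=2n-1$ and $m=\lfloor N/4\rfloor$. Take $n$ so large that $m\ge6$ and $m\log(1+r)\ge2$. Write $x_0=\re\xi$.
\begin{itemize}
\item Suppose that $s\ge r$ or $|x_0|\ge2$. Then $e^g\ge1+r$ by \eqref{eq:g}. Since $ds^2\ge d^3/4$, the polynomial of Lemma~\ref{lem:cheb} satisfies \eqref{eq:K} as soon as
\begin{equation*}
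d^3\ge12(1+r)^{-m/2}.
\end{equation*}
\item Suppose that $s<r$ and $|x_0|<2$. Taking $t=x_0$ in \eqref{eq:xi} gives $|\omega-x_0|<2r$, so $(x_0-r,x_0+r)$ does not meet $\supp\mu_j$. Such an interval contains at most one Gauss node \cite[Theorem 3.41.2]{Sz}. Call it $t_0$, and put $t_0=0$ if there is none. Take
\begin{equation*}
K(t)=(t-t_0)\Bigl(1-\frac{(t-x_0)^2}9\Bigr)^{n-3},
\end{equation*}
which has degree $2n-5\le N-3$. Then $|K(\xi)|\ge s$. On the supports of $\mu_j$ and $\mu_{j,n}$ we have $|K(t)|\le2(1-r^2/9)^{n-3}$ and $|t-\xi|\le4$. Since $ds^3\ge d^4/8$, condition \eqref{eq:K} holds as soon as
\begin{equation*}
d^4\ge3072\,(1-r^2/9)^{n-3}.
\end{equation*}
\end{itemize}
Thus gluing is possible whenever $d\ge C'e^{-cn}$, where $C'$ and $c$ depend only on $r$. Proposition~\ref{prop:stable} and \eqref{eq:chord} give the bound on $\C^+$. It extends to $\R$ by continuity, and taking imaginary parts gives the bound on densities.
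\end{proof}

For two such measures, uniform accuracy $\varepsilon$ therefore requires a pencil of dimension only $O(\log^2(1/\varepsilon))$.

\subsection{Lower bounds}

A \emph{linear measurement} is a real linear functional on the finite signed measures on $[-1,1]$. Examples are moments, masses of intervals, and real or imaginary parts of values of the Stieltjes transform. Measurements are \emph{adaptive} if each may be chosen using the earlier results. We construct two inputs that give the same results, which is the standard approach in information-based complexity \cite{TWW}.

Let $\nu$ be the centred semicircle law of variance $v=1/8$. It is supported in $[-1,1]$, and subordination gives $|G_{\mu\boxplus\nu}|\le\sup|G_\nu|=\sqrt8$ for every $\mu$. We use the following description of $\mu\boxplus\nu$.

\begin{proposition}[Biane \cite{Bi97}]\label{prop:biane}
For a probability measure $\mu$ and $u\in\R$, let
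\begin{equation*}
Y(u)=\inf\Bigl\{y>0:\ v\int\frac{\dd\mu(t)}{(u-t)^2+y^2}\le1\Bigr\},\qquad
X(u)=u+v\int\frac{(u-t)\dd\mu(t)}{(u-t)^2+Y(u)^2}.
\end{equation*}
Then $X$ is a homeomorphism of $\R$, and $\mu\boxplus\nu$ has a continuous density whose value at $X(u)$ is $Y(u)/(\pi v)$.
\end{proposition}

\begin{theorem}[Optimality]\label{thm:lower}
Consider any deterministic rule that takes $N\ge1$ adaptive linear measurements, and put $r=1/(160(N+1))$. There are probability measures $\mu^+,\mu^-$ on $[-1,1]$, each of variance at least $1/2$, that give identical results and have the following property. On some interval of length $r$, the density of $\mu^-\boxplus\nu$ vanishes and the density of $\mu^+\boxplus\nu$ is at least $8r/\pi$.
\end{theorem}
\begin{proof}
Put $h=20r$, $\alpha=r^2/v$ and $t_i=ih$ for $0\le i\le2N+1$. Note that $(2N+2)h=1/4$ and $\beta:=(2N+2)\alpha=h/200$. Run the rule on
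\begin{equation*}
\mu^0=\frac{1-\beta}2(\delta_{-1}+\delta_1)+\alpha\sum_{i=0}^{2N+1}\delta_{t_i}.
\end{equation*}
The $N$ functionals that it chooses all vanish on some non-zero signed measure
\begin{equation*}
\tau=\alpha\sum_{i=0}^N\theta_i\,(\delta_{t_{2i}}-\delta_{t_{2i+1}}).
\end{equation*}
Normalise so that $\max_i|\theta_i|=\theta_{i_0}=1$. Then $\mu^\pm=\mu^0\pm\tau$ are probability measures of variance at least $1-\beta$. By induction on the measurements, both give the same results as $\mu^0$.

Let $t_*=t_{2i_0}$ and $\mu^*=\mu^+-2\alpha\delta_{t_*}$. Neither $\mu^-$ nor $\mu^*$ charges $t_*$, and they give mass at most $2\alpha$ to each other $t_i$. In the strip $|\re\omega-t_*|\le h/2$, either of these measures, $\mu'$ say, satisfies
\begin{equation}\label{eq:strip}
v\int\frac{\dd\mu'(t)}{|\omega-t|^2}\le\frac{16v}9+\frac{4r^2}{h^2}\sum_{l\ge1}\frac1{(l-\frac12)^2}=\frac29+\frac{\pi^2}{200}<\frac12.
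\end{equation}
Hence $vG_{\mu^-}$ and $vG_{\mu^*}$ are $\frac12$-Lipschitz in the strip. Since $\mu^*-\mu^-=2\tau-2\alpha\delta_{t_*}$, we also have
\begin{equation}\label{eq:shift}
v|G_{\mu^*}(t_*)-G_{\mu^-}(t_*)|\le\frac{2r^2}h\Bigl(1+\sum_{l\ge1}\Bigl(\frac1l-\frac1{l+1}\Bigr)\Bigr)=\frac r5.
\end{equation}

Let $X^\pm,Y^\pm$ be the functions of Proposition~\ref{prop:biane} for $\mu^\pm$, and put $x_*=t_*+vG_{\mu^-}(t_*)$. By \eqref{eq:strip}, on $|u-t_*|\le h/2$ we have $Y^-=0$ and $(X^-)'\ge1/2$. So the density of $\mu^-\boxplus\nu$ vanishes on $[x_*-5r,x_*+5r]$.

Now let $|u-t_*|\le r$ and $\omega=u+\I Y^+(u)$. The atom at $t_*$ forces $Y^+(u)>0$, so $v\int|\omega-t|^{-2}\dd\mu^+(t)=1$. By \eqref{eq:strip}, the contribution $\gamma=2r^2/|\omega-t_*|^2$ of this atom lies in $[1/2,1]$. Hence $\sqrt2\,r\le|\omega-t_*|\le2r$, and so $Y^+(u)\ge r$. Furthermore,
\begin{equation*}
X^+(u)=u+\gamma\,(u-t_*)+v\re G_{\mu^*}(\omega).
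\end{equation*}
The Lipschitz bound and \eqref{eq:shift} now give
\begin{equation*}
|X^+(u)-x_*|\le2r+r+\frac r5<5r,\qquad X^+(t_*+r)-X^+(t_*-r)\ge3r-2r=r.
\end{equation*}
So the image of $[t_*-r,t_*+r]$ under $X^+$ contains an interval with the required properties.
\end{proof}

The two densities differ by at least $8r/\pi$ somewhere, and the two distribution functions by at least $4r^2/\pi$. Any approximation computed from the measurements has at least half of each of these errors on one of the two inputs. Both inputs have $V=1/8$ and $M=\sqrt8$. Hence the orders $N^{-1}$ and $N^{-2}$ in Theorem~\ref{thm:density} cannot be improved, even if moments are replaced by other linear information.

\section{Examples}\label{sec:examples}

Let $\beta_b=\frac12(\delta_{-b}+\delta_b)$. For this measure, $A+wP$ has eigenvalues $\frac12(w\pm\sqrt{w^2+4b^2})$. The determinants below follow from \eqref{eq:kron}.

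\subsection{Three Bernoulli measures}
For $\beta_1\boxplus\beta_1\boxplus\beta_1$ the pencil is $8\times8$, and
\begin{equation*}
\det L(x,w)=(x^2+xw-2w^2-9)(x^2+xw-1)^3.
\end{equation*}
Non-real eigenvalues occur exactly when $x^2<8$. They are $w=\frac14(x\pm3\I\sqrt{8-x^2})$. Theorem~\ref{thm:pencil} gives
\begin{equation*}
\rho(x)=\frac{3\sqrt{8-x^2}}{2\pi(9-x^2)},
\end{equation*}
which is the Kesten--McKay density of the $3$-regular tree.

\subsection{An output supported on two intervals}\label{sec:twocut}
For $\beta_1\boxplus\beta_b$ with $0<b\le1$,
\begin{equation*}
\det L(x,w)=\bigl(x^2-(1-b)^2\bigr)\bigl(x^2-(1+b)^2\bigr)-x^2w^2.
\end{equation*}
When $b<1$, non-real eigenvalues occur exactly on the two intervals $1-b<|x|<1+b$. There
\begin{equation*}
\rho(x)=\frac{|x|}{\pi\sqrt{\bigl(x^2-(1-b)^2\bigr)\bigl((1+b)^2-x^2\bigr)}}.
\end{equation*}
When $b=1$ and $x=0$ the determinant vanishes for every $w$. So an exceptional point can occur.

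\subsection{Multi-cut Jacobi and Marchenko--Pastur measures}
The two-interval measure in \cite[Section 6.2]{CO} has Jacobi exponents $-\frac13,-\frac23$ on one interval and $\frac12,\frac12$ on the other. It has no atoms and satisfies \eqref{eq:thick}. Every Marchenko--Pastur law also satisfies \eqref{eq:thick}, including those with an atom. After rescaling, Theorem~\ref{thm:exp} therefore applies to the convolution of the two-interval measure with itself, or with any Marchenko--Pastur law.

\section{Conclusion}

For compactly supported measures other than point masses, free additive convolution is a linear eigenvalue problem, apart from one possible point for a pair of two-point measures. The pencil contains all the inverses of the input Stieltjes transforms, and its single positive direction selects the correct ones. Its finite sections converge uniformly in the chordal metric with no regularity assumption. When the transform of the output is bounded, the density and the distribution function converge at the best worst-case orders available from deterministic linear measurements. Under \eqref{eq:atoms} and \eqref{eq:thick}, which cover multi-cut Jacobi measures with exponents at most one, the convergence is uniformly exponential.

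We have not treated rounding errors, unbounded supports or multiplicative convolution. Lemma~\ref{lem:glue} does not involve the additive structure, so it may also be useful for other subordination problems.

\appendix
\section{The special case of two two-point measures}\label{app:two}

Let $k=2$, and suppose that both measures have two-point support. Then
\begin{equation*}
F_{\mu_j}(\omega)=\omega-m_j-\frac{\sigma_j^2}{\omega-c_j},
\end{equation*}
where $m_j$ is the mean and $c_j$ is real. A solution at a real point $x$ satisfies
\begin{equation*}
\omega_2=x-m_1-\frac{\sigma_1^2}{\omega_1-c_1},\qquad \omega_1=x-m_2-\frac{\sigma_2^2}{\omega_2-c_2}.
\end{equation*}
Thus $\omega_1$ determines the solution and is a fixed point of a M\"obius automorphism of $\C^+$. If there are two solutions, this automorphism is the identity. It then fixes $\infty$, which forces $x=m_1+c_2$. So there is at most one exceptional point, and the proof of Proposition~\ref{prop:unique} is complete.

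\end{document}
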